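# Feature Distributions for Which the Lasso Is Selection Consistent Under Every Polynomial Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for feature selection with the Lasso under a non-linear target require an irrepresentable condition and a link that is correlated with its argument. We ask whether some feature distributions make both requirements unnecessary, so that the Lasso finds the relevant features for every weight vector and every non-constant polynomial link. No distribution with finite sixth moments does, but many heavy-tailed ones do. We characterize them among distributions with power-law tails. Independent Student-$t$ features qualify exactly when they have at most six degrees of freedom. With infinite variance, the only condition is that distinct features do not take extreme values together. For independent heavy-tailed features and links that outgrow every polynomial, we find a sharp threshold at $\log g(u)=o(\log^2u)$.

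## 1. Introduction

The Lasso (Tibshirani, 1996) selects features by fitting a sparse linear model, and it is routinely applied to targets that are not linear. Zhang, Ray and Guo (2016) justified this practice for targets $g(w^Tx)$. Their theorem identifies the relevant features when $x$ is Gaussian, its covariance satisfies an irrepresentable condition, and $\mathrm{Cov}(g(w^Tx),w^Tx)\ne0$. The last condition already excludes $g(u)=u^2$. They also report an experiment in which selection fails with Cauchy features, which suggests that heavy tails are a further obstacle.

In this paper we treat the feature distribution as the unknown. *For which distributions is the Lasso selection consistent for every $w$ and every non-constant polynomial $g$?* We call such distributions universal.

Universal distributions exist, and they must be heavy-tailed. Independent Cauchy features are an example. So are Cauchy features joined by any non-singular Gaussian copula, however strong its correlations. The reason is that an extreme value of a relevant feature produces an extreme response in the same observation, while an extreme value of an irrelevant feature does not. This difference shows in $X^TY$ even when every population covariance with the response is zero.

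Section 2 gives the model and reviews earlier work. Section 3 characterizes the universal distributions. Section 4 gives examples and treats fast-growing links, which accounts for the failed Cauchy experiment. Section 5 concludes.

## 2. Definitions, Notation and Related Work

**Model setup.** Fix $p\ge3$. We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=g(u)+\epsilon,\qquad u=w^Tx,$$
and $\epsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of $x$. Let $w\neq0$, $S=\mathrm{supp}(w)$ and $q=|S|$.

The data matrix $X$ has entries $X_{ij}$ and columns $X_j$. The response vector is $Y$, and $u_i=(Xw)_i$. We write $\|\cdot\|$ for the maximum norm, and "whp" for "with probability tending to one". The Lasso solution is
$$\hat w(\lambda)=\operatorname*{argmin}_b\ \tfrac12\|Y-Xb\|_2^2+\lambda\|b\|_1 .$$
It depends on the data through $G=X^TX$ and $c=X^TY$. We always assume that $x$ is not confined to a proper linear subspace, so $G$ is invertible whp.

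**Definition 2.1 (Selection consistency).** *The Lasso is selection consistent for $(g,w)$ if*
$$P\big(\mathrm{supp}\,\hat w(\lambda)=S\text{ for some }\lambda\ge0\big)\to1 .$$

Our negative results therefore cover every tuning rule. Corollary 3.8 gives tuning rules computed from the data for the main positive cases.

**Definition 2.2 (Universality).** *The law of $x$ is universal if the Lasso is selection consistent for every $w\ne0$ and every non-constant polynomial $g$.*

**Assumptions.** The characterization concerns laws with power tails in the following sense.

**(R)** For some $\alpha>0$, the measures $t^\alpha P(\|x\|>t,\ x/\|x\|\in\cdot\,)$ converge weakly, as $t\to\infty$, to a finite measure $H$ whose support spans $\mathbb R^p$.

The features are *tail independent* if $H$ is concentrated on $\{\pm e_1,\dots,\pm e_p\}$. Equivalently, $P(|x_j|>t,|x_k|>t)=o(t^{-\alpha})$ for $j\neq k$.

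Throughout, $a=n^{1/\alpha}$. Under (R), the rows of $X/a$ converge, away from the origin, to a Poisson process with intensity $\alpha r^{-\alpha-1}dr\,H(d\theta)$ (Resnick, 2007, Ch. 6).

### 2.1. Related Work

For linear targets, the irrepresentable condition is sufficient and essentially necessary for selection consistency (Zhao & Yu, 2006; Wainwright, 2009). For non-linear targets, least squares estimates a multiple of $w$ when the features are Gaussian (Brillinger, 1982) or elliptical (Li & Duan, 1989).

The closest selection results are those of Zhang et al. (2016) and Neykov, Liu and Cai (2016), the latter for growing $p$. Both need Gaussian features, irrepresentability, and a non-zero multiple. Goldstein, Minsker and Wei (2018) allow heavy-tailed elliptical features, but they truncate the data, bound the estimation error, and still need a non-zero multiple. The rank-based Lasso of Rejchel and Bogdan (2020) retains an irrepresentable condition. Genzel and Kutyniok (2018) observe that support information can survive under non-Gaussian features even when the direction of $w$ is lost.

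Closest in spirit is the work of Cornacchia, Mikulincer and Mossel (2025). They show that a random shift of Gaussian features gives a prescribed link a non-zero linear component. By Proposition 3.5 below, no single shifted Gaussian serves all links for the Lasso.

We borrow two ideas from extreme value theory. Under infinite variance, sums of cross products can be negligible against sums of squares (Davis & Resnick, 1986). Single extreme observations can also reveal which variables influence which (Gnecco et al., 2021). We know of no earlier result on the existence or description of universal distributions.

## 3. Selection Consistency of the Lasso

### 3.1. Theoretical preparations

When $G$ is nearly diagonal, the Lasso nearly thresholds $c$. Put
$$\rho=\frac{\max_{j\ne k}|G_{jk}|}{\min_jG_{jj}},\qquad \tau=2p\rho\|c\|,\qquad \Delta=\min_{j\in S}|c_j|-\max_{k\notin S}|c_k|,$$
where an empty maximum is zero.

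**Lemma 3.1.** *Let $p\rho\le1/2$. Then $\hat w_j(\lambda)\ne0$ if $|c_j|>\lambda+\tau$, and $\hat w_j(\lambda)=0$ if $|c_j|\le\lambda-\tau$. In particular, some $\lambda$ selects $S$ if $\Delta>2\tau$, and none does if $\Delta<-2\tau$.*

*Proof.* For $b=\hat w(\lambda)$, the number $G_{jj}b_j$ is the soft threshold at $\lambda$ of $c_j-\sum_{k\ne j}G_{jk}b_k$. Let $L=\max_jG_{jj}|b_j|$. The sum is at most $p\rho L$ in absolute value, so $L\le\|c\|+L/2$. Hence the sum is at most $\tau$ in absolute value. □

The next statement collects classical results on stable limits and weak laws (Feller, 1971, VII.7 and XVII.5).

**Theorem 3.2.** *Let $T_n$ be a sum of $n$ independent copies of $V$, where $t^\beta P(\pm V>t)\to k_\pm\in[0,\infty)$ and $0<\beta\le2$. Let $s_n=n^{1/\beta}$ if $\beta<2$, and $s_n=\sqrt{n\log n}$ if $\beta=2$.*

*(a) If $k_++k_->0$, then $T_n/s_n$, suitably centered, converges to a stable law with a density. No centering is needed if $\beta<1$. Whatever the centering, it follows that $s_n/|T_n|=O_p(1)$.*

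*(b) If $k_+=k_-=0$, and either $\beta<1$ or else $\beta>1$ and $EV=0$, then $T_n=o_p(s_n)$.*

*(c) If $\beta=1$, then $T_n/(n\log n)\to k_+-k_-$ in probability.*

**Lemma 3.3.** *Assume (R). Let $f$ be continuous and positively homogeneous of degree $d\ge2$, and suppose $|V-f(x)|\le C(1+\|x\|)^{d-1}(1+|\epsilon|)$. Then, with $\beta=\alpha/d$,*
$$t^\beta P(\pm V>t)\to\int f_\pm^{\,\beta}\,dH .$$

*Proof.* The set $\{\pm f>1\}$ is bounded away from the origin. Under $\alpha r^{-\alpha-1}dr\,H(d\theta)$ it has measure $\int f_\pm^\beta dH$ and a null boundary. This proves the claim for $f(x)$. The remainder has a finite moment of some order above $\beta$, so its tail is $o(t^{-\beta})$ and does not affect the limit. □

For necessity we use a closed form of the optimality conditions. Let $\Gamma$ be positive definite. Call $(\Gamma,h)$ *compatible with $S$* if $h=\Gamma b+\lambda z$ for some $\lambda\ge0$, $b$ and $z$ such that
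$$z_j=\pm1,\ \ z_jb_j\ge0\quad(j\in S),\qquad b_k=0,\ \ |z_k|\le1\quad(k\notin S).$$
If some $\lambda$ selects $S$, then $(G,c)$ is compatible. Compatibility is preserved when $\Gamma$ and $h$ are multiplied by separate positive constants. It is also a closed condition, since $b^T\Gamma b\le b^Th$ bounds $b$, and hence $\lambda$, locally.

**Lemma 3.4.** *Assume (R) with $\alpha\le6$, and let $\theta^1,\dots,\theta^p\in\mathrm{supp}\,H$ be a basis. Define the positive definite matrix*
$$\Gamma=\sum_i\theta^i(\theta^i)^T\ \ (\alpha<2),\qquad \Gamma=\int\theta\theta^TdH\ \ (\alpha=2),\qquad \Gamma=E\,xx^T\ \ (\alpha>2).$$
*If the law is universal, then:*

*(a) for all $w\ne0$ and $B_i\ge0$, the pair $(\Gamma,h)$ with $h=\sum_iB_i\theta^i(w^T\theta^i)^7$ is compatible with $\mathrm{supp}(w)$;*

*(b) $|\Gamma_{kj}|\le\Gamma_{jj}$ for all $j,k$.*

*Proof.* (a) Take $g(u)=u^7$. By closedness, it suffices to show that a rescaling of $(G,c)$ lies in any given neighborhood of $(\Gamma,h)$ with probability bounded away from zero.

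Fix a finite list of non-zero points $v$ in the cone over $\mathrm{supp}\,H$, with repetitions allowed, and a small $\eta>0$. Consider the event that the rows of $X/a$ of norm above $\eta$ match this list one to one, within distance $\eta$. By the Poisson limit, its probability is bounded away from zero.

Conditionally on this event, the $d$-th powers of the norms of the other rows of $X/a$ have expected sum $O(\eta^{d-\alpha})$ for each $d>\alpha$. The noise contributes $O_p(\sqrt{\mathrm{tr}\,G})=o_p(a^8)$ to $c$. Thus, with probability bounded away from zero, $c/a^8$ is as close as we wish to $\sum_vv(w^Tv)^7$. If $\alpha<2$, then $G/a^2$ is at the same time as close as we wish to $\sum_vvv^T$.

If $\alpha\ge2$, then $G/n$ or $G/(n\log n)$ tends to $\Gamma$ in probability, by the law of large numbers or Theorem 3.2(c). We use the points $B_i^{1/8}\theta^i$, omitting zeros.

If $\alpha<2$, we use for each $i$ the point $(B_i/N)^{1/8}\theta^i$ and $N$ copies of $N^{-1/2}\theta^i$. As $N\to\infty$, we have $\sum vv^T\to\Gamma$ and $N\sum v(w^Tv)^7\to h$.

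(b) This is the usual argument for the necessity of irrepresentability. If $|\Gamma_{kj}|>\Gamma_{jj}$, the proof of (a) shows that $|G_{kj}|>G_{jj}$ with probability bounded away from zero. Take $w=e_j$ and $g(u)=u$. Selecting $\{j\}$ requires
$$|\lambda\,\mathrm{sign}(c_j)G_{kj}/G_{jj}+\zeta|\le\lambda,\qquad \zeta=(X_k-X_jG_{kj}/G_{jj})^TY .$$
Given $X$ of full rank, $\zeta$ is a non-degenerate centered Gaussian independent of $c_j$. With conditional probability $1/2$ it has the sign of $c_jG_{kj}$. The inequality then fails for every $\lambda$. □

### 3.2. Main Result

We first rule out light tails. This does not use (R).

**Proposition 3.5.** *No law with $E\|x\|^6<\infty$ is universal.*

*Proof.* Take $w=e_1$ and $g(u)=u^2-\kappa u$ with $\kappa=Ex_1^3/Ex_1^2$, so that $Ec_1=0$. If $b=\hat w(\lambda)$ has support $\{1\}$, then $|c_1|=G_{11}|b_1|+\lambda$ and $|c_2|\le|G_{21}||b_1|+\lambda$. Whp this forces $|c_2|\le C|c_1|$ for a fixed $C$.

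However, $(c_1,c_2-Ec_2)/\sqrt n$ has a Gaussian limit, which is non-degenerate because $\sigma>0$. So $|c_2|>C|c_1|$ with probability bounded away from zero, whether or not $Ec_2=0$. □

**Theorem 3.6 (Universal distributions).** *Under (R), the law of $x$ is universal if and only if $\alpha\le6$ and the following conditions hold.*

*(i) The features are tail independent.*

*(ii) If $\alpha>2$, then $E[x_kQ(x)]=0$ for every $k$ and every polynomial $Q$ of degree less than $\alpha-1$ that does not involve $x_k$.*

*(iii) If $\alpha\in\{3,5\}$, put $D_j(t)=E[x_j(w^Tx)^{\alpha-1};\|x\|\le t]$. For all $w$, $j\in S$ and $k\notin S$, we have $|D_j(t)|-|D_k(t)|\to\infty$ along every sequence $t\to\infty$ on which $|D_k(t)|$ is bounded away from zero.*

For $\alpha\le2$, tail independence is thus the only condition. Condition (iii) handles a moment on the edge of integrability. It holds trivially when the $D_k(t)$, $k\notin S$, tend to zero.

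*Proof of sufficiency.* We first check that $\rho\to0$ in probability. By (i) and Lemma 3.3, $x_j^2$ has a tail of exact order $t^{-\alpha/2}$, while $x_jx_k$ has tail $o(t^{-\alpha/2})$ for $j\ne k$. For $\alpha\le2$ the claim follows from Theorem 3.2. For $\alpha>2$, we have $G/n\to\Sigma=E\,xx^T$, which is diagonal by (ii).

Let $g$ have degree $m\ge1$ and leading coefficient $\gamma$. Put $d=m+1$ and $\beta=\alpha/d$. Apply Lemma 3.3 to $V=x_jy$ with $f(\theta)=\gamma\theta_j(w^T\theta)^m$. On the axes, $f(\theta)=\gamma w_j^m\theta_j^d$. Therefore
$$k_++k_->0\ \text{ if }j\in S,\qquad k_+=k_-=0\ \text{ if }j\notin S.$$

In the first four cases below we find a scale $s$ such that
$$s/|c_j|=O_p(1)\ \ (j\in S),\qquad c_k=o_p(s)\ \ (k\notin S),\qquad\tau=o_p(s).\tag{1}$$
By Lemma 3.1, $\lambda=\delta_ns$ then selects $S$ whp if $\delta_n\to0$ slowly enough.

*Case 1: $d>\alpha$.* Take $s=a^d$. Since $\beta<1$, Theorem 3.2(a,b) gives the first two parts of (1), and also $\|c\|=O_p(s)$. The third part follows from $\rho\to0$.

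*Case 2: $d=\alpha$ is even.* Take $s=n\log n$. By Theorem 3.2(c), $c_j/s\to\gamma w_j^mH(\{\pm e_j\})$ for every $j$. This gives (1).

*Case 3: $d=2<\alpha$.* Take $s=n$. By (ii), $Ex=0$, so $c/n\to\gamma\Sigma w$. This gives (1).

*Case 4: $3\le d<\alpha$.* Since $\alpha\le6$, we have $1<\beta\le2$. Take $s=s_n$ from Theorem 3.2. Part (a) handles $j\in S$. For $k\notin S$, condition (ii) gives $E[x_ky]=0$, so part (b) applies. Part (b) also gives $G_{jk}=o_p(s)$ for $j\neq k$. Since $\|c\|=O_p(n)$, we get $\tau=o_p(s)$.

*Case 5: $d=\alpha\in\{3,5\}$.* Theorem 3.2 gives $n/|c_j|=O_p(1)$ for $j\in S$, $\|c\|=O_p(n\log n)$, and $G_{jk}=o_p(n^{2/3})$ for $j\ne k$. Hence $\tau=o_p(n)$. We claim that, for $t=t_n\sim a$,
$$c_j/n=\gamma D_j(t)+O_p(1)\ \ (j\in S),\qquad c_k/n=\gamma D_k(t)+o_p(1)\ \ (k\notin S).\tag{2}$$

The noise and the lower-order terms of $g$ obey the law of large numbers, with limit zero for $k\notin S$ by (ii). For the leading term $V=x_ku^m$, truncate at $\|x\|\le Kt$. This changes the sum with probability $O(K^{-\alpha})$. For fixed $K$ and $k\notin S$, condition (i) gives
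$$E[|V|;\,t<\|x\|\le Kt]\le(Kt)^\alpha E\big[|V|/\|x\|^\alpha;\,\|x\|>t\big]=o(1),$$
$$n^{-1}E[V^2;\|x\|\le Kt]\le n^{-1}E\min(V^2,C_Kn^2)=o(1).$$
For indices in $S$, both quantities are $O(1)$. Chebyshev's inequality now proves (2).

By (iii), every subsequence has a further subsequence on which each pair $j\in S$, $k\notin S$ satisfies either $D_k(a)\to0$ or $|D_j(a)|-|D_k(a)|\to\infty$. In both situations $(|c_j|-|c_k|)/n$ is positive and bounded away from zero in probability. Hence $\Delta>2\tau$ whp. □

*Proof of necessity.* Proposition 3.5 gives $\alpha\le6$, so Lemma 3.4 applies. We use the following observation twice.

(∗) *Let $S=\{j,l\}$ and $\Gamma_{jj}>|\Gamma_{jl}|$. If $(\Gamma,h)$ is compatible with $S$ and $h_S=(\Gamma e_j)_S$, then $h=\Gamma e_j$.*

Indeed, solving $\Gamma_{SS}(e_j-b)_S=\lambda z_S$ gives
$$z_lb_l=-\lambda(\Gamma_{jj}-z_jz_l\Gamma_{jl})/\det\Gamma_{SS}.$$
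Since $z_lb_l\ge0$, we get $\lambda=0$ and $b=e_j$. Note also that, by positive definiteness, at least one ordering of any pair $\{j,l\}$ satisfies $\Gamma_{jj}>|\Gamma_{jl}|$.

*Step 1: tail independence.* Suppose that $\theta^1\in\mathrm{supp}\,H$ has two non-zero entries, and extend it to a basis in $\mathrm{supp}\,H$. If $\theta^i_j\ne0$, then Lemma 3.4(a) with $w=e_j$ shows that one of $h=\pm\theta^i$ is compatible with $\{j\}$. By Lemma 3.4(b),
$$|h_k|\le|\Gamma_{kj}||b_j|+\lambda\le\Gamma_{jj}|b_j|+\lambda=|h_j|\quad\text{for all }k.$$
So all entries of the basis vectors lie in $\{0,\pm1\}$.

Choose three coordinates, including two where $\theta^1$ is non-zero. Renumber the other basis vectors so that the restrictions of $\theta^1,\theta^2,\theta^3$ to these coordinates are the rows of an invertible matrix $Z$. At most two rows lie on an axis. Hence one of the three coordinates, say $k$, is such that no row equals $\pm e_k$. Let $S=\{j,l\}$ be the other two, ordered so that $\Gamma_{jj}>|\Gamma_{jl}|$. The $3\times2$ matrix $Z_S$ has rank two and no zero row. Put
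$$v=(Z_S^TZ_S)^{-1}(\Gamma e_j)_S,\qquad \xi=Z_Sv,$$
so that $Z_S^T\xi=(\Gamma e_j)_S$.

We may assume that $\xi$ has at most one zero entry. If it has two, then $(\Gamma_{jj},\Gamma_{jl})$ is a multiple of a vector in $\{0,\pm1\}^2$, which forces $\Gamma_{jl}=0$. We may then exchange $j$ and $l$. The new $v$ is not parallel to the old one, so the two rows orthogonal to the old $v$ are not orthogonal to the new one.

Let $Z^T\delta=e_k$. Choose $w$ with support $S$ and $w_S$ close to $v$, so that $w^T\theta^i$ has the sign of $\xi_i$ whenever $\xi_i\ne0$. If some $\xi_i=0$, choose $w$ so that also $w^T\theta^i\ne0$ and $\delta_iw^T\theta^i\ge0$. For all small $\eta>0$, the vector
$$h=\sum_{i\le3}(\xi_i+\eta\delta_i)\theta^i$$
has the form in Lemma 3.4(a), and $h_S=(\Gamma e_j)_S$. By (∗), $h_k=\Gamma_{kj}$. But $h_k=(Z^T\xi)_k+\eta$ varies with $\eta$. This contradiction proves (i).

*Step 2: if $\alpha>2$, then $\Sigma$ is diagonal.* We can now take $\theta^i=\pm e_i$. Lemma 3.4(a), with suitable signs of $w$, shows that every $h$ supported in $S$ is compatible with $S$. By (∗),
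$$\Sigma_{jj}>|\Sigma_{jl}|\quad\Longrightarrow\quad\Sigma_{kj}=0\ \text{ for all }k\notin\{j,l\}.$$
Suppose $\Sigma_{jk}\ne0$ with $j\ne k$, and let $l$ be a third index. Then $\Sigma_{jj}\le|\Sigma_{jl}|$ and $\Sigma_{kk}\le|\Sigma_{kl}|$. The first inequality forces $\Sigma_{ll}>|\Sigma_{jl}|$, and hence $\Sigma_{kl}=0$. This contradicts the second.

*Step 3: condition (ii).* Fix $k$, let $w$ have support $\{1,\dots,p\}\setminus\{k\}$, and fix $j\ne k$. Take $g(u)=u^r-\kappa u$, where $\kappa\ne0$ and $r\ne1$ is an integer with $0\le r<\alpha-1$. By Step 2, $\tau=o_p(n)$. Lemma 3.1 and the law of large numbers give
$$|E[x_ku^r]|\le|E[x_ju^r]-\kappa\Sigma_{jj}w_j| .$$
The infimum of the right side over $\kappa\ne0$ is zero. So the polynomial $w\mapsto E[x_k(w^Tx)^r]$ vanishes on an open subset of $\{w_k=0\}$, and all its coefficients there vanish. Together with Step 2, this is (ii).

*Step 4: condition (iii).* Suppose that $|D_k(t)|\ge\eta>0$ and $|D_j(t)|\le|D_k(t)|+C$ along a sequence $t\to\infty$. Take $n=\lceil t^\alpha\rceil$ and $g(u)=u^{\alpha-1}-\kappa u$. The proofs of (2) and of $\tau=o_p(n)$ used only (i) and (ii). Thus
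$$c_k/n=D_k(t)+o_p(1),\qquad c_j/n=D_j(t)+R_n-\kappa\Sigma_{jj}w_j+o_p(1),$$
where $R_n$ is tight and does not depend on $\kappa$.

Pass to a subsequence on which $R_n$ converges in law to some $R$ and $D_j(t)\to D\in[-\infty,\infty]$. If $D$ is finite, choose $\kappa$ so that $P(|D+R-\kappa\Sigma_{jj}w_j|<\eta/2)>0$. If $D=\pm\infty$, choose it so that $P(\pm(R-\kappa\Sigma_{jj}w_j)<-C-1)>0$. In both cases $\Delta/n$ lies below a negative constant with probability bounded away from zero. By Lemma 3.1, the Lasso is not selection consistent. □

**Corollary 3.7.** *Independent features satisfying (R) are universal if and only if either $\alpha\le2$, or $2<\alpha\le6$ and they have mean zero.*

*Proof.* Independence gives (i), and it reduces (ii) to $Ex=0$. In (iii), $D_k(t)$ is a bounded multiple of $E[x_k;|x_k|\le t]$, which tends to zero. □

The penalty can be chosen without knowing $g$ or $w$.

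**Corollary 3.8.** *Assume (R). For every $w\neq0$ and every non-constant polynomial $g$, the following rules select $S$ whp.*

*(a) For tail independent features with $\alpha<2$, take $\lambda=\hat\rho^{1/2}\|c\|$, where*
$$\hat\rho=\max_{j\ne k}\sum_i|X_{ik}|(1+|X_{ij}|)\Big/\min_jG_{jj}.$$

*(b) For independent centered features with $2<\alpha\le6$, take $\lambda=(\log n)^{1/4}\|Y\|_2$.*

*Proof.* (a) Lemma 3.3 and Theorem 3.2 give $\rho\le\hat\rho\to0$ in probability. For $k\notin S$,
$$|x_ky|\le C(1+|\epsilon|)(1+\|x\|)^{m-1}|x_k|\sum_{j\in S}(1+|x_j|).$$
The largest entry of $X$ is $O_p(a)$, so $c_k$ and $\tau$ are $O_p(\hat\rho a^d)$. By Case 1, $|c_j|$ has exact order $a^d$ for $j\in S$. Lemma 3.1 applies.

(b) By independence, $c_k=O_p(\|Y\|_2)$ for $k\notin S$, and $\rho=O_p(n^{-1/2})$. Cauchy–Schwarz then gives $\tau=O_p(\|Y\|_2)$. Moreover, $\|Y\|_2^2$ is $O_p(n)$ if $2m<\alpha$ and $O_p(a^{2m}\log n)$ otherwise. In each of Cases 1–5, with $s=n$ in Case 5, this gives $\|Y\|_2\sqrt{\log n}=O_p(s)$. Lemma 3.1 applies again. □

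**Extension to Group Lasso.** Partition the features into groups $J$ and use the penalty $\lambda\sum_Jd_J\|b_J\|_2$, with fixed $d_J>0$. Extremes may now coincide within a group.

**Corollary 3.9.** *Assume (R) with $\alpha<2$, and suppose that every $\theta\in\mathrm{supp}\,H$ is supported in a single group. For every $w\ne0$ and every non-constant polynomial $g$, the group Lasso with suitable $\lambda$ selects whp exactly the groups with $w_J\ne0$.*

*Proof.* Apply Lemma 3.3 to $(w_J^Tx_J)y$, for which $f(\theta)=\gamma(w_J^T\theta_J)^d$ on $\mathrm{supp}\,H$. If $w_J\ne0$, this is not identically zero, so $a^d/\|c_J\|=O_p(1)$. As in Case 1, $\|c\|=O_p(a^d)$, and $c_J=o_p(a^d)$ if $w_J=0$. Entries of $G$ between different groups are $o_p(a^2)$.

Take small neighborhoods of a basis in $\mathrm{supp}\,H$. By the Poisson limit, each contains the direction of a row of norm at least $\eta a$, with limiting probability tending to one as $\eta\to0$. So $G^{-1}=O_p(a^{-2})$. Since the solution satisfies $b^TGb\le b^Tc$, we get $b=O_p(a^{d-2})$.

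Finally, $b_J=0$ exactly when $\|c_J-G_{JJ^c}b_{J^c}\|_2\le\lambda d_J$, and the subtracted term is $o_p(a^d)$. Take $\lambda=\delta_na^d$ with $\delta_n\to0$ slowly. □

## 4. Examples and Fast-Growing Links

The table compares three designs with the same $t_\nu$ marginals.

| Dependence | Universal exactly when |
|---|---|
| Independent | $\nu\le6$ |
| Gaussian copula with non-singular correlation matrix $\Omega\ne I$ | $\nu\le2$ |
| Elliptical (multivariate $t$) | never |

The first row is Corollary 3.7. For the second, Gaussian copulas are tail independent (Sibuya, 1960). When $\nu>2$, the Hermite expansion writes $Ex_jx_k$ as a non-trivial sum of odd powers of $\Omega_{jk}$ with non-negative coefficients, so (ii) fails. In the third row $H$ has full support, so (i) fails.

It remains to reconcile the first row with the Cauchy experiment of Zhang et al. (2016). Their test link simplifies to $g_5(u)=u^2+2+e^u$, and the failure comes from its growth.

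**Theorem 4.1.** *Let the features be i.i.d. and symmetric, with a bounded density and $P(|x_1|>t)\sim Ct^{-\alpha}$. Let $2\le q<p$. Suppose that $g$ is polynomially bounded on $(-\infty,u_0]$ and that $g(u)=e^{\varphi(\log u)}$ for $u>u_0$, where $\varphi$ is convex and its right derivative $\varphi'$ tends to infinity.*

*(a) If $\log g(u)=o(\log^2u)$ as $u\to\infty$, then $\lambda=n^{-\kappa}\|c\|$ selects $S$ whp, for any $0<\kappa<\min(1/3,1/\alpha)$.*

*(b) Otherwise the Lasso is not selection consistent.*

*(c) If $\log g(u)/\log^2u\to\infty$, then*
$$\limsup_nP(\text{some }\lambda\text{ selects }S)\le q\Big/\binom{p-1}{q-1}.$$

*Proof.* By convexity, the hypothesis of (a) is equivalent to $\varphi'(s)=o(s)$, and that of (c) implies $\varphi'(s)/s\to\infty$. For large $t$ and $K\ge1$,
$$K^{\varphi'(\log t)}\le g(Kt)/g(t)\le K^{\varphi'(\log Kt)}.\tag{3}$$
Whp all entries of $X$ are at most $a^2$, and all noise terms at most $n$, in absolute value. Since $g$ outgrows every power, it follows that whp, for all $i$ and all $t\ge\sqrt a$,
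$$u_i\le t\ \Rightarrow\ |Y_i|\le2g(t),\qquad u_i\ge t\ \Rightarrow\ Y_i\ge g(t)/2.\tag{4}$$

Put $W=1+\|w\|_1$. For $j\in S$, let $i_j$ be the row maximizing $w_jX_{ij}$. The two largest values of $w_jX_{ij}/a$ converge in law to distinct positive variables. This holds both for fixed $j$ and over all $j\in S$ together. By a union bound, whp no row has two entries above $a^{2/3}$ in absolute value. Hence $u_{i_j}$ and $M=\max_iu_i$ have exact order $a$ in probability.

For $j\ne k$ and $r<\min(\alpha,2)$, symmetry gives $E|G_{jk}|^r\le nE|x_jx_k|^r=O(n)$. Also $1/G_{jj}=O_p(n^{-\max(1,2/\alpha)})$. Therefore
$$\rho=O_p(n^{-1/3}),\qquad G_{jk}/\sqrt{G_{jj}}=o_p(n^{1/10}).\tag{5}$$

*Part (a).* Fix $\eta\in(0,1/3)$ and let $I=\{i:u_i>Wa^{1-\eta}\}$. By Markov's inequality, whp $|I|\le n^{2\eta}$, and each row in $I$ has exactly one entry above $a^{2\eta}$ in absolute value. That entry must lie in a column $j\in S$ and have the sign of $w_j$.

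By (3) and (4), whp the rows outside $I$ contribute at most $g(M)$ to each $|c_j|$, and $0<Y_i\le2g(M)$ on $I$. With $A=3n^{2\eta}a^{2\eta}g(M)$, we obtain
$$|c_k|\le A\ \ (k\notin S),\qquad |c_j|\ge\tfrac12|X_{i_jj}|\,g(u_{i_j})-A\ \ (j\in S),$$
and $\|c\|\le3n^{2\eta}a^{1+\eta}g(M)$ whp. By (3), $g(M)/g(u_{i_j})=n^{o_p(1)}$. Since $\eta$ is arbitrary,
$$|c_j|=a\,g(M)\,n^{o_p(1)}\ \ (j\in S),\qquad |c_k|\le g(M)\,n^{o_p(1)}\ \ (k\notin S).$$
Lemma 3.1 and (5) prove (a).

*One dominant response.* For the other two parts, fix $j\in S$ and define, for $k\ne j$,
$$T_k=X_{i_jk}-X_{i_jj}G_{jk}/G_{jj}.$$
Given $X_j$, these are i.i.d. linear forms in the columns $X_k$. The coefficient of $X_{i_jk}$ is $1-X_{i_jj}^2/G_{jj}$. It is bounded away from zero in probability, because column $j$ has a second entry of order $a$. So the conditional density of $T_k$ is bounded by an $O_p(1)$ quantity. Together with (5), this shows that whp the $|T_k|$ are at most $n^{1/10}$ and differ pairwise by at least $n^{-1/10}$.

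Define two events:

- $E_j$: $|Y_i|\le Y_{i_j}/(na)^2$ for all $i\ne i_j$.
- $F_j$: the $q-1$ largest $|T_k|$ are those indexed by $S\setminus\{j\}$.

By exchangeability, $P(F_j)=1/\binom{p-1}{q-1}$. We claim that
$$P\big(E_j\cap F_j^c\cap\{\text{some }\lambda\text{ selects }S\}\big)\to0.\tag{6}$$

On $E_j$, rescale $Y$ so that $Y_{i_j}=1$. Then $c_k=X_{i_jk}+O(1/n)$ for all $k$, whp. Suppose that the optimality conditions $c=Gb+\lambda z$ hold with $\mathrm{supp}(b)=S$. Subtracting $G_{kj}/G_{jj}$ times equation $j$ from equation $k$ gives
$$T_k=G_{kk}b_k+\lambda z_k+O(\rho L+1/n),\qquad L=\lambda+\max_{l\ne j}G_{ll}|b_l| .$$
On the non-empty set $S\setminus\{j\}$ we have $|G_{ll}b_l+\lambda z_l|=G_{ll}|b_l|+\lambda$. Hence $L=O(n^{1/10})$ whp, and the error term is $o_p(n^{-1/10})$, uniformly in $\lambda$. Up to this error, $|T_l|\ge\lambda\ge|T_k|$ for $l\in S\setminus\{j\}$ and $k\notin S$. The spacing of the $|T_k|$ then forces $F_j$, which proves (6).

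*Part (c).* Let $m_1>m_2$ be the two largest of all the $w_jX_{ij}$, $j\in S$. Whp the row attaining $m_1$ has $u_i\ge m_1-Wa^{2/3}$, and every other row has $u_i\le m_2+Wa^{2/3}$. Since $\varphi'(s)/s\to\infty$, (3) and (4) show that some $E_j$ holds whp. Now use (6) and sum $P(F_j)$ over $j\in S$.

*Part (b).* There are $\delta>0$ and a sequence $s\to\infty$ with $\varphi'(s)\ge\delta s$. Take $n=\lceil e^{\alpha s}\rceil$ and fix $j\in S$. Let $E^*$ be the event that $w_jX_{i_jj}>(K+1)Wa$ and all other entries of $X$ are at most $a$ in absolute value. For fixed $K$, its probability has a positive limit.

On $E^*$ we have $u_{i_j}\ge KWa$, and $|u_i|\le Wa$ for the other rows. By (3), $g(KWa)/g(Wa)\ge K^{\delta s}$. So for a large fixed $K$, (4) gives $P(E^*\setminus E_j)\to0$.

The event $E^*$ is invariant under permutations of the columns other than $j$. Hence $P(F_j\mid E^*)=1/\binom{p-1}{q-1}\le1/2$. By (6), selection fails with probability at least $P(E^*)/2-o(1)$ along this sequence. □

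The link $g_5$ satisfies (c). With independent Cauchy features and the dimensions $p=100$, $q=10$ used by Zhang et al., the limiting success probability is at most $10/\binom{99}{9}<6\times10^{-12}$. If the term $e^u$ is deleted, the success probability tends to one by Corollary 3.7, although the remaining link is even.

## 5. Conclusion

We have determined which power-tailed feature distributions make the ordinary Lasso selection consistent for all polynomial single-index targets. An infinite sixth moment is necessary. With infinite variance, tail independence alone replaces Gaussianity, irrepresentability and the correlation condition on the link. For independent symmetric features and regular fast-growing links, consistency extends exactly to $\log g(u)=o(\log^2u)$.

These results are asymptotic with $p$ fixed, and convergence can be slow. For $t_6$ features and $g(u)=u^2$, relevant and irrelevant features are separated only by a factor $\sqrt{\log n}$. Finite-sample bounds and the case of growing $p$ remain open.
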